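# THE WEIGHTED HALLEY ITERATION PRESERVES GRADING: ACCURATE POLAR DECOMPOSITION OF COLUMN-SCALED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa_s(A)$ be the infimum of the condition numbers obtained by scaling the columns of a matrix $A$ of full column rank. We prove that a step of the dynamically weighted Halley (DWH) iteration never increases $\kappa_s$. We deduce that the iteration can compute the unitary polar factor with an accuracy that depends neither on the column scaling nor on the size of the weights, except through the number of steps. With unit roundoff $u$, each step contributes an error of order $u\kappa_s(A)$ if it uses the triangular factor of a Householder QR decomposition with presorted columns, and of order $u\kappa_s(A)^2$ if it uses a Cholesky factorization. The bounds hold up to factors polynomial in the dimensions, provided that their sum over the steps is small and no overflow or underflow occurs. For square complex matrices, the first bound matches the sensitivity of the problem to columnwise perturbations.

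**Key words.** polar decomposition, Halley's iteration, graded matrix, scaled condition number, Cholesky factorization, forward stability

**AMS subject classifications.** 15A23, 65F35, 65F60, 65G50

## 1. Introduction.

We study the accuracy attainable by iterations for the polar decomposition

$$A=UH, \tag{1.1}$$

where $A\in\mathbb C^{m\times n}$ has full column rank, $U^HU=I$, and $H$ is Hermitian positive definite. Our interest is in *graded* matrices $A=BD$, with $B$ well conditioned and $D$ an arbitrary positive diagonal matrix. Such a matrix may have an enormous condition number $\kappa_2(A)$. Nevertheless, Li [10] showed that small relative changes in its columns cause only small changes in $U$. The relevant quantity is the *scaled condition number*

$$\kappa_s(A)=\inf\{\kappa_2(AD^{-1}) : D \text{ positive diagonal}\}. \tag{1.2}$$

The established way to attain an error governed by $\kappa_s(A)$ is to compute a singular value decomposition (SVD) by a Jacobi method [4, 6, 11]. The analysis of Demmel and Veselić [4] involves the largest scaled condition number among the Jacobi iterates, and they left its growth as an open problem. The issue can be avoided by QR preconditioning [3, 6], and the growth has more recently been bounded for randomly chosen rotations [5].

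The DWH iteration of Nakatsukasa, Bai, and Gygi [12] needs only a few factorizations, and their number is known in advance. Its existing error analysis is normwise. The effect of its large weights on the accuracy of $U$ was posed as an open problem in [12, Remark 1]. Nakatsukasa and Higham [14] proved that the QR-based implementation, QDWH, is normwise backward stable when column pivoting is combined with row pivoting or sorting. This gives a forward error of order $u\kappa_2(A)$, which says nothing about a strongly graded matrix. Polar-based SVD software has also been observed to lose relative accuracy on such matrices [2].

In this paper we ask what the DWH iteration does to a grading. There is reason to expect that it destroys one, since a step mixes all the columns and maps the singular values by a function that is far from monotone. We show that, on the contrary, the iterates satisfy

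$$\kappa_s(X_{k+1})\le\kappa_s(X_k). \tag{1.3}$$

Thus the analogue of the Demmel–Veselić growth factor is exactly one.

We then turn (1.3) into a floating point result. The unpivoted QDWH algorithm of [12] cannot be used, because it can make an error of order one on a diagonal matrix. We analyze two implementations that use only a triangular factor. After $k$ steps, and up to factors polynomial in $m$ and $n$, their errors in $U$ exceed the truncation error bound by at most

$$(k+1)u\,\kappa_s(A)\qquad\text{and}\qquad (k+1)u\,\kappa_s(A)^2,$$

respectively, provided these quantities are small and no overflow or underflow occurs.

The first implementation sorts the columns by norm, uses no pivoting within the factorization, and costs $4n^3$ flops per step for a real square matrix. The second is the Cholesky-based step of [15]. In current practice that step is reserved for the late, well-conditioned stage of the iteration [9, 15]. Our result shows that, when $\kappa_s(A)$ is modest, it is accurate from the first step on, however ill conditioned the factored matrix is. To our knowledge, these are the first error bounds for a rational polar iteration in which $\kappa_s(A)$ replaces $\kappa_2(A)$.

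The paper is arranged as follows. Section 2 reviews the DWH iteration and the sensitivity of $U$. Section 3 proves (1.3) for a class of iterations that includes those of Newton and Zolotarev. Section 4 gives the implementations and the error bounds for $U$ and $H$. Section 5 contains examples, including square roots and matrices given in factored form, and section 6 concludes. Appendix A contains the rounding error analysis of the computational kernel.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse, $|X|$ for the entrywise absolute value, and $\preceq$ for the semidefinite order. The unitary polar factor of $X$ is $U(X)$. If $X=U_*\Sigma V_*^H$ is a thin SVD, then $g(X)=U_*g(\Sigma)V_*^H$. Computed quantities carry a hat. The relation $x\lesssim y$ means $x\le\phi(m,n)y$ for a polynomial $\phi$ that depends on nothing else. A quantity is *small* if it is at most $1/\phi(m,n)$ for a suitable such polynomial.

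## 2. The DWH iteration and graded matrices.

### 2.1. The iteration.

Let $\alpha\ge\|A\|$ and $0<\ell_0\le\sigma_{\min}(A)/\alpha$. The DWH iteration is

$$X_0=A/\alpha,\qquad X_{k+1}=g_k(X_k),\qquad g_k(x)=x\,\frac{a_k+b_kx^2}{1+c_kx^2}. \tag{2.1}$$

Its weights are $a_k=h(\ell_k)$, $b_k=(a_k-1)^2/4$, and $c_k=a_k+b_k-1$, where $\ell_{k+1}=g_k(\ell_k)$ and

$$h(\ell)=\sqrt{1+d}+\frac12\sqrt{8-4d+\frac{8(2-\ell^2)}{\ell^2\sqrt{1+d}}},\qquad d=\sqrt[3]{\frac{4(1-\ell^2)}{\ell^4}}.$$

It is shown in [12] that $a_k\ge3$ and that $g_k$ maps $[\ell_k,1]$ into $[\ell_{k+1},1]$. Dropping the index $k$, we can write a step as

$$g(X)=\frac bcX+w\,Y(I+Y^HY)^{-1},\qquad Y=\sqrt c\,X,\qquad w=\frac{a-b/c}{\sqrt c}>0. \tag{2.2}$$

Nakatsukasa and Freund [13] showed that a multiple of $g_{k-1}\circ\cdots\circ g_0$ is Zolotarev's best approximation of degree $3^k$ to the sign function on $[-1,-\ell_0]\cup[\ell_0,1]$. Its error is $(1-\ell_k)/(1+\ell_k)$. The error of the best approximation of degree $N$ is at most $4\exp(-\pi^2N/(2\log(4/\ell_0)))$ [1, section 3]. Hence

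$$1-\ell_k\le8\exp\left(-\frac{\pi^2\,3^k}{2\log(4/\ell_0)}\right). \tag{2.3}$$

### 2.2. Sensitivity of the polar factor.

Let $X$ have full column rank, and write $X=B\Lambda$, where $\Lambda$ is positive diagonal and $B$ has columns of unit norm. Then

$$1\le\|B^+\|\le\kappa_s(X)\le\sqrt n\,\|B^+\|, \tag{2.4}$$

which is a form of van der Sluis's theorem [17]. The last inequality follows from $\|B\|\le\sqrt n$. For the middle one, any column scaling $C$ of $X$ satisfies $B^+=\operatorname{diag}(\|Ce_j\|)C^+$.

We will repeatedly convert columnwise errors into multiplicative ones. If $\|Ge_j\|\le\eta\|Xe_j\|$ for all $j$, then

$$G=EX,\qquad E=G\Lambda^{-1}B^+,\qquad\|E\|\le\sqrt n\,\eta\,\kappa_s(X). \tag{2.5}$$

Multiplicative errors are harmless by the following version of Li's bound [10]. We include a short proof.

LEMMA 2.1. *If $X$ has full column rank and $\|E\|\le1/2$, then*

$$\|U((I+E)X)-U(X)\|\le3\sqrt n\,\|E\|.$$

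*Proof.* Let $(I+tE)X=U(t)H(t)$ for $0\le t\le1$, and put $F=E(I+tE)^{-1}$. Differentiation gives $\dot UH+U\dot H=FUH$. Hence $(I-UU^H)\dot U=(I-UU^H)FU$, and the skew-Hermitian matrix $\Omega=U^H\dot U$ satisfies

$$\Omega H+H\Omega=KH-HK^H,\qquad K=U^HFU.$$

In an eigenbasis of $H$, we have $\Omega_{ij}=(\sigma_jK_{ij}-\sigma_i\overline{K_{ji}})/(\sigma_i+\sigma_j)$. By convexity, $\|\Omega\|_F^2\le2\|K\|_F^2$. Therefore $\|\dot U\|_F\le\sqrt2\,\|FU\|_F\le2\sqrt{2n}\,\|E\|$, and the result follows by integration. ∎

By (2.5) and Lemma 2.1, columnwise perturbations of relative size $\eta$ change $U$ by $\lesssim\eta\kappa_s(A)$. For square complex matrices this estimate is attained at every $A$.

PROPOSITION 2.2. *Let $A\in\mathbb C^{n\times n}$ be nonsingular and $0<\eta\le1/\kappa_s(A)$. There is a nonsingular $A'\in\mathbb C^{n\times n}$ with $\|(A'-A)e_j\|\le\eta\|Ae_j\|$ for all $j$ and*

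$$\|U(A')-U(A)\|\ge\frac{\eta\,\kappa_s(A)}{2n^{3/2}}.$$

*Proof.* Write $A=B\Lambda$ as above and let $\chi=\|B^{-1}\|$. Choose unit vectors $x,y$ with $B^{-1}y=\chi x$, and set $A'=(B+\mathrm i\eta yx^H)\Lambda$. Then $\det A'=(1+\mathrm i\eta\chi)\det A$. Since $\eta\chi\le1$, the determinant of the unitary matrix $U(A)^HU(A')$ has argument $\arctan(\eta\chi)\ge\pi\eta\chi/4$. This matrix therefore has an eigenvalue $e^{\mathrm i\theta}$ with $\pi\eta\chi/(4n)\le|\theta|\le\pi$. Now use $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ and (2.4). ∎

## 3. Monotonicity of the scaled condition number.

Consider functions of the form

$$g(x)=\sum_{i=1}^r\frac1{s_ix+t_ix^{-1}},\qquad s_i,t_i\ge0,\quad s_i+t_i>0. \tag{3.1}$$

By (2.2), every DWH step is of this form. So are the scaled Newton step, its inverse variant, and the Zolotarev steps of [13]. Each term of (3.1) satisfies $|xf'(x)|\le f(x)$, so the sum does too:

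$$|xg'(x)|\le g(x)\qquad\text{for }x>0. \tag{3.2}$$

The next theorem says that if $D$ is a good scaling for $X$, then $g(D)$ is an equally good scaling for $g(X)$. This holds although the entries of $g(D)$ may be ordered quite differently from those of $D$.

THEOREM 3.1. *Let $g$ have the form* (3.1), *let $X$ have full column rank, and let $D$ be Hermitian positive definite. For $\kappa\ge1$,*

$$\kappa^{-1}D^2\preceq X^HX\preceq\kappa D^2\quad\Longrightarrow\quad\kappa^{-1}g(D)^2\preceq g(X)^Hg(X)\preceq\kappa\,g(D)^2. \tag{3.3}$$

*In particular, $\kappa_s(g(X))\le\kappa_s(X)$.*

*Proof.* For positive definite $P$ and $Q$, write $P\sim Q$ if $\kappa^{-1}Q\preceq P\preceq\kappa Q$. We have $I\sim I$. The relation is preserved by taking the same nonzero, nonnegative linear combination on both sides. It is also preserved by inversion, which exchanges its two inequalities.

Squaring (3.1) gives $g(x)^2=\psi(x^2)$, where

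$$\psi(z)=\sum_{i,j=1}^r\left(s_is_jz+(s_it_j+s_jt_i)+t_it_jz^{-1}\right)^{-1}.$$

Thus $\psi(P)$ is obtained from $P$ and $I$ by the operations just listed, and $P\sim Q$ implies $\psi(P)\sim\psi(Q)$. Since $\psi(X^HX)=g(X)^Hg(X)$ and $\psi(D^2)=g(D)^2$, this proves (3.3).

Now let $D$ be positive diagonal and $\kappa=\kappa_2(XD^{-1})$. Multiply $D$ by a scalar so that the singular values of $XD^{-1}$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. By (3.3), so do those of $g(X)g(D)^{-1}$. Since $g(D)$ is positive diagonal, $\kappa_s(g(X))\le\kappa$. Take the infimum over $D$. ∎

*Remark* 1. The properties of $\sim$ used above are standard facts about Thompson's metric [16]. The point of the proof is that the *square* of the iteration function is built from operations that do not expand this metric.

*Remark* 2. Condition (3.2) is necessary for the last assertion of Theorem 3.1. For a $2\times2$ matrix, $\kappa_2+\kappa_2^{-1}=\|X\|_F^2/|\det X|$, so $\kappa_s=\kappa_2$ when the columns have equal norms. This is the case for both $X$ and $g(X)$ if

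$$X=\frac1{\sqrt2}\begin{bmatrix}\sigma_1&\sigma_1\\ \sigma_2&-\sigma_2\end{bmatrix}.$$

If $\sigma_1\ne\sigma_2$ are close to a point where $g>0$ and (3.2) fails, then $\kappa_s(g(X))>\kappa_s(X)$. Hence a weighted Halley step with arbitrary positive weights has the monotonicity property if and only if $ac\ge b$. The Newton–Schulz function $x(3-x^2)/2$ violates (3.2) for $3/2<x^2<3$, a range that its scaled variants use.

## 4. Implementations based on a triangular factor.

The QDWH algorithm evaluates $Y(I+Y^HY)^{-1}$ in (2.2) as $Q_1Q_2^H$, where $\begin{bmatrix}Y\\ I\end{bmatrix}=\begin{bmatrix}Q_1\\ Q_2\end{bmatrix}R$. Example 1 in section 5 shows that forming $Q_1$ can lose the information in the short columns of $Y$. We therefore keep only the triangular factor, and we place the identity block on top.

**Triangular DWH algorithm:**

$X_0=A/\alpha$

**for** $k=0,1,\ldots$ until $1-\ell_k$ is below the tolerance:

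1. Set $Y=\sqrt{c_k}\,X_k$.
2. Compute an upper triangular $R$ with $R^HR=I+Y^HY$ in one of two ways.
   - *Householder form:* sort the columns of $Y$ by decreasing norm, and reduce $\begin{bmatrix}I\\ Y\end{bmatrix}$ to triangular form by Householder reflections, without pivoting.
   - *Cholesky form:* form $I+Y^HY$ and compute its Cholesky factor, without sorting or pivoting.
3. Solve $VR=Y$ and then $TR^H=V$ by substitution. Undo the sorting, if any, on the columns of $T$.
4. Set $X_{k+1}=(b_k/c_k)X_k+w_kT$.

We use the standard model of real or complex floating point arithmetic, without overflow or underflow [8]. Products are formed conventionally, and reflections are applied one at a time. The scalars $\sqrt{c_k}$, $b_k/c_k$, and $w_k$ are assumed correct to working precision, which can be arranged at negligible cost. The sorting need only be correct to within a factor of 2 in the norms. From now on,

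$$p=1\ \text{ for the Householder form},\qquad p=2\ \text{ for the Cholesky form}.$$

The following result on steps 1–3 is proved in Appendix A.

THEOREM 4.1. *Let $X$ have full column rank, let $c>0$, and put $Y=\sqrt cX$ and $T=Y(I+Y^HY)^{-1}$. If $u\kappa_s(X)^p$ is small, then steps* 1–3 *run to completion and return*

$$\widehat T=(I+E)T,\qquad\|E\|\lesssim u\,\kappa_s(X)^p.$$

*The constants do not depend on $c$ or on the column norms of $X$.*

It matters that the error multiplies $T$ from the left. A general factor close to $I$ on the right would mix long columns into short ones and destroy the grading.

COROLLARY 4.2. *If $u\kappa_s(X)^p$ is small, then one step of the algorithm applied to $X$ returns $(I+E)g(X)$ with $\|E\|\lesssim u\kappa_s(X)^p$.*

*Proof.* The computed matrix is $(b/c)X+w\widehat T+G$, where $|G|\lesssim u((b/c)|X|+w|\widehat T|)$. The two terms of (2.2) have the same singular vectors and positive coefficients. Hence

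$$(b/c)X=\Theta_1g(X),\qquad wT=\Theta_2g(X),\qquad\|\Theta_1\|,\|\Theta_2\|\le1.$$

By Theorem 4.1, $(b/c)X+w\widehat T=(I+E'\Theta_2)g(X)$ with $\|E'\|\lesssim u\kappa_s(X)^p$. The same relations give $\|Ge_j\|\lesssim u\|g(X)e_j\|$. By (2.5) and Theorem 3.1, $G=E''g(X)$ with $\|E''\|\lesssim u\kappa_s(g(X))\le u\kappa_s(X)$. ∎

We can now prove the main result.

THEOREM 4.3. *There is a polynomial $\phi(m,n)\ge1$ for which the following holds with $\epsilon=\phi(m,n)u$. Let $A$ have full column rank, $\alpha\ge\|A\|$, and $0<\ell_0\le\sigma_{\min}(A)/\alpha$. If*

$$(k+1)\,\epsilon\,\kappa_s(A)^p\le1, \tag{4.1}$$

*then the first $k$ steps of the triangular DWH algorithm run to completion, $\kappa_s(\widehat X_j)\le2\kappa_s(A)$ for $j\le k$, and*

$$\|\widehat X_k-U\|\le(k+1)\,\epsilon\,\kappa_s(A)^p+(1-\ell_k). \tag{4.2}$$

*Proof.* Put $\kappa=\kappa_s(A)$. By (2.5) and Corollary 4.2, there is an $\eta\lesssim u\kappa^p$ such that

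$$\widehat X_0=(I+E_0)A/\alpha,\qquad\widehat X_{j+1}=(I+E_{j+1})g_j(\widehat X_j),\qquad\|E_0\|,\|E_{j+1}\|\le\eta,$$

as long as $\kappa_s(\widehat X_j)\le2\kappa$. Choose $\phi$ so that (4.1) implies both $(k+1)\eta\le1/8$ and the hypothesis of Corollary 4.2 for all such iterates.

A factor $I+E_j$ changes each singular value by a factor in $[e^{-2\eta},e^{2\eta}]$, and it increases $\kappa_s$ by a factor of at most $e^{4\eta}$. By Theorem 3.1 and induction,

$$\kappa_s(\widehat X_j)\le e^{4(j+1)\eta}\kappa\le2\kappa\qquad(j\le k).$$

Thus the above representation is valid for all $k$ steps. Since $U(g_j(X))=U(X)$, Lemma 2.1 gives

$$\|U(\widehat X_k)-U\|\le3\sqrt n\,(k+1)\eta. \tag{4.3}$$

It remains to show that rounding does not delay convergence. By (3.2), $\log g_j$ is a 1-Lipschitz function of $\log x$. Hence $g_j$ maps $[\ell_je^{-\theta},e^\theta]$ into $[\ell_{j+1}e^{-\theta},e^\theta]$ for every $\theta\ge0$. By induction, the singular values of $\widehat X_k$ lie in $[\ell_ke^{-\theta},e^\theta]$ with $\theta=2(k+1)\eta\le1/4$. Therefore

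$$\|\widehat X_k-U(\widehat X_k)\|\le1-\ell_k+4(k+1)\eta.$$

Adding (4.3) and enlarging $\phi$ if necessary gives (4.2). ∎

For square complex matrices, Proposition 2.2 shows that the rounding term in (4.2) with $p=1$ is, up to the factor $k+1$ and a polynomial in $n$, no larger than the uncertainty caused by columnwise errors of size $u$ in the data.

*Remark* 3. No condition estimator is needed. Let $d_j=\|Ae_j\|$. By (2.4) and (4.1), $\sigma_{\min}(A)\ge\min_jd_j/\kappa_s(A)\ge u\min_jd_j$. Hence

$$\alpha=\|A\|_F,\qquad\ell_0=u\min_jd_j/\|A\|_F \tag{4.4}$$

is a valid choice whenever (4.1) holds.

We turn to the Hermitian factor. The usual formula takes the Hermitian part of $\widehat X_k^HA$, which can put an error proportional to $\max(d_i,d_j)$ into entry $(i,j)$. We use only the shorter column of each pair. For $i\ne j$ with $d_j\le d_i$, with ties broken by index, set

$$\widehat h_{ij}=\mathrm{fl}\big((\widehat X_ke_i)^HAe_j\big),\qquad\widehat h_{ji}=\overline{\widehat h_{ij}}. \tag{4.5}$$

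On the diagonal, take the real part of the same inner product.

COROLLARY 4.4. *Under the hypotheses of Theorem* 4.3, *let $\xi$ be the right-hand side of* (4.2). *Then, for all $i$ and $j$,*

$$|\widehat h_{ij}-h_{ij}|\lesssim\xi\min(d_i,d_j),\qquad\|(A-\widehat X_k\widehat H)e_j\|\lesssim\xi\,d_j.$$

*Proof.* Since $h_{ij}=(Ue_i)^HAe_j$, the first bound follows from (4.2) and the error bound for an inner product. It implies $\|(\widehat H-H)e_j\|\lesssim\xi d_j$. The second bound follows from $\widehat X_k\widehat H-A=\widehat X_k(\widehat H-H)+(\widehat X_k-U)H$ and $\|He_j\|=d_j$. ∎

We close the section with the arithmetic cost for real matrices. Each reflection in step 2 involves only $m+1$ rows, so the Householder reduction costs $2mn^2$ flops. The two solves cost another $2mn^2$. For $m=n$, a step therefore costs $4n^3$ flops in the Householder form, against $\frac{10}3n^3$ in the Cholesky form. The counts given for QDWH in [12] are $\frac{26}3n^3$, or $\frac{16}3n^3$ when the identity block is exploited.

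## 5. Examples.

The examples in this section are worked out analytically. We report no machine experiments.

*Example* 1. This example shows that Theorem 4.3 fails for the unpivoted QDWH algorithm. Let

$$A=\operatorname{diag}\big(1,\ 10^{-60}(1+\mathrm i)\big),\qquad U=\operatorname{diag}(1,e^{\mathrm i\pi/4}),\qquad\kappa_s(A)=1.$$

With $\alpha=1$ and $\ell_0=\sigma_{\min}(A)$, we have $\sqrt{c_0}\approx10^{40}$ and $w_0\approx2$. The two columns of $\begin{bmatrix}Y\\ I\end{bmatrix}$ do not interact. The nonzero entries of the second are $t(1+\mathrm i)$ and $1$, where $t\approx10^{-20}$.

With the LAPACK conventions, the second reflector is $I-\tau vv^H$ with $\tau\approx1+t+\mathrm it$, and the $(2,2)$ entry of $Q_1$ is formed as $1-\tau$. In IEEE double precision the real part of $\tau$ rounds to 1. This entry of $Q_1$ is therefore computed as $-\mathrm it$ instead of $-t(1+\mathrm i)$, and the $(2,2)$ entry of $\widehat X_1$ is approximately $2\mathrm it$. Hence

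$$\|U(\widehat X_1)-U\|\approx|\mathrm i-e^{\mathrm i\pi/4}|\approx0.77,$$

and the error remains even if all later steps are exact. The normwise residual does not reveal it. Both forms of the triangular algorithm satisfy (4.2) on this matrix, although $\kappa_2(I+Y^HY)\approx10^{80}$.

*Example* 2. Strong grading costs few additional steps. By (2.3), $1-\ell_k\le10^{-16}$ in the following ranges. The last row refers to the choice (4.4) with $u=2^{-53}$.

| number of steps $k$ | 6 | 7 | 8 |
|---|---|---|---|
| $1/\ell_0$ at most | $10^{39}$ | $10^{119}$ | $10^{360}$ |
| $\lVert A\rVert_F/\min_jd_j$ at most | $10^{23}$ | $10^{103}$ | $10^{344}$ |

The last column extends beyond the exponent range of IEEE double precision. Thus $k\le8$ suffices in (4.2) whenever $1/\ell_0$ is representable in that format.

*Example* 3. This example concerns the square root of a graded positive definite matrix $M=DM_0D$, where $D=\operatorname{diag}(\sqrt{m_{jj}})$. Following Higham [7], we compute a Cholesky factor $\widehat A$ of $M$ and then its Hermitian polar factor. For the latter we use $k$ steps of the Cholesky form, with valid $\alpha$ and $\ell_0$, and then (4.5). If $(k+1)u\kappa_2(M_0)$ is small, then

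$$|\widehat h_{ij}-(M^{1/2})_{ij}|\lesssim\big((k+1)u\,\kappa_2(M_0)+1-\ell_k\big)\min(\sqrt{m_{ii}},\sqrt{m_{jj}}). \tag{5.1}$$

To prove this, recall that $\widehat A^H\widehat A=D(M_0+E)D$ with $\|E\|\lesssim u$ [8, Chap. 10]. Thus $\kappa_s(\widehat A)^2\lesssim\kappa_2(M_0)$, and Corollary 4.4 gives (5.1) with $(\widehat A^H\widehat A)^{1/2}$ in place of $M^{1/2}$.

Next, $\widehat A^H\widehat A=M^{1/2}(I+F)^2M^{1/2}$ for a Hermitian $F$ with $\|F\|\lesssim u\kappa_2(M_0)$. Hence

$$(\widehat A^H\widehat A)^{1/2}=\widetilde U^H(I+F)M^{1/2},\qquad\widetilde U=U((I+F)M^{1/2}).$$

Lemma 2.1 gives $\|\widetilde U-I\|\lesssim\|F\|$. Column $j$ of $(\widehat A^H\widehat A)^{1/2}-M^{1/2}$ therefore has norm $\lesssim\|F\|\sqrt{m_{jj}}$. This matrix is Hermitian, so (5.1) follows.

*Example* 4. Many matrices that are not column graded, such as Cauchy matrices, have an accurately computable rank-revealing decomposition [3]. Suppose that

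$$A=ZSW^H,\qquad S=\operatorname{diag}(s_1,\ldots,s_n),\quad s_1\ge\cdots\ge s_n>0,$$

where $Z\in\mathbb C^{m\times n}$ and $W\in\mathbb C^{n\times n}$ have rank $n$, and put $\kappa=\kappa_2(Z)\kappa_2(W)$. We adapt the reduction of [3]. Compute a Householder QR decomposition $Z\approx\widehat Q\widehat R$, form $G=WS\widehat R^H$, and apply the algorithm to the computed $\widehat G$, with valid $\alpha$ and $\ell_0$. If $(k+1)u\kappa^p$ is small, then

$$\|\mathrm{fl}(\widehat Q\widehat X_k^H)-U(A)\|\lesssim(k+1)u\kappa^p+1-\ell_k. \tag{5.2}$$

Indeed, $G=WLS$ with $L=S\widehat R^HS^{-1}$. The ordering of the $s_j$ gives $|L|\le|\widehat R^H|$ and $|L^{-1}|\le|\widehat R^{-H}|$, so $\kappa_s(G)\lesssim\kappa$. Since $|\widehat G-G|\lesssim u|W||L|S$, we have $\widehat G=(I+F)G$ with $\|F\|\lesssim u\kappa$.

There is also a $Q$ with orthonormal columns such that $Q\widehat R=Z+\Delta Z$, $\|\Delta Z\|\lesssim u\|Z\|$, and $\|\widehat Q-Q\|\lesssim u$ [8, Chap. 19]. The matrix $(I+\Delta Z\,Z^+)A=QG^H$ has polar factor $Q\,U(G)^H$. Theorem 4.3 and two applications of Lemma 2.1 now give (5.2).

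## 6. Conclusion.

The DWH iteration never increases the scaled condition number. When its steps are evaluated through a triangular factor as in section 4, their rounding errors act as small perturbations from the left, and these also respect the grading. Under condition (4.1), the polar factor is therefore computed with an error governed by $\kappa_s(A)$, in a number of steps known in advance.

These are forward error results. The residual bound in Corollary 4.4 contains the factor $\kappa_s(A)^p$, so it does not replace the normwise backward stability theorem of [14] when $\kappa_s(A)$ is large. We have not tracked the polynomial $\phi$, and we have not analyzed blocked Householder implementations. Nor do we claim relative accuracy for an SVD obtained by passing $\widehat H$ to a normwise stable eigensolver.

## Appendix A: Rounding errors in the kernel.

In this appendix we prove Theorem 4.1. Write

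$$Y=B\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_j),\qquad\lambda_j=\|y_j\|,\qquad\chi=\|B^+\|,$$

where $y_j=Ye_j$. Then $Y^+=\Lambda^{-1}B^+$. By (2.4), $1\le\chi\le\kappa_s(X)$, so $u\chi^p$ is small. The matrix computed in step 1 satisfies $|\widehat Y-Y|\lesssim u|Y|$. Permuting the columns of $Y$ permutes those of $T$ in the same way. In the Householder form we may therefore assume that

$$\lambda_l\le2\lambda_j\qquad\text{for }j<l. \tag{A.1}$$

Let $r_{ij}$ be the entries of $\widehat R$. Let $n_j$ be column $j$ of its strictly upper triangular part, and put $\rho_j=\|e_j^T\widehat RY^+\|$.

The usual backward error bounds for step 2 are relative to $(1+\lambda_j^2)^{1/2}$ in column $j$. This is too weak when $\lambda_j\ll1$, and we need the following refinement.

LEMMA A.1. *Step* 2 *runs to completion, $\widehat R$ is nonsingular, and the following hold.*

(a) *$\widehat R^H\widehat R=I+Y^HY+\Delta$, where*

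$$\Delta=\Delta_0+E_1\Lambda+Y^HE_2Y,$$

*$\Delta_0$ is diagonal, $\|\Delta_0\|\lesssim u$, $\|E_1\|\lesssim u$, and $\|E_2\|\lesssim u\chi^p$.*

(b) *$\|Y\widehat R^{-1}\|\le2$, and $\|n_j\|\le2\lambda_j$ for all $j$.*

(c) *In the Householder form, $\rho_j\lesssim1+\chi/\lambda_j$. In the Cholesky form, $|r_{jj}r_{jl}|\lesssim\lambda_j\lambda_l$ for $j<l$.*

We prove the lemma in sections A.1 and A.2, and the theorem in sections A.3 and A.4. The standard results quoted from [8] hold in complex arithmetic with larger constants.

### A.1 The Householder form.

Let $P_j$ be the exact reflection defined by the computed pivot column at stage $j$. Applying the first $j$ computed reflections to a vector $x$ gives $P_j\cdots P_1(x+f)$ with $\|f\|\lesssim u\|x\|$ [8, Lemma 19.3].

By induction, reflection $j$ involves only row $j$ and the last $m$ rows of $\begin{bmatrix}I\\ \widehat Y\end{bmatrix}$. Let $\mathcal V_j$ be the space of vectors that vanish in rows $j,\ldots,n$. The reflections $P_1,\ldots,P_{j-1}$ fix $e_j$ and preserve $\mathcal V_j$. The unit entry of column $j$ takes no part in their application and so causes no rounding error. They therefore turn column $j$ into

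$$e_j+\begin{bmatrix}n_j\\ z_j\end{bmatrix},\qquad\text{where}\quad\begin{bmatrix}n_j\\ z_j\end{bmatrix}=P_{j-1}\cdots P_1\left(\begin{bmatrix}0\\ y_j\end{bmatrix}+f_j\right),$$

with $f_j\in\mathcal V_j$ and $\|f_j\|\lesssim u\lambda_j$. In particular, $\|n_j\|\le2\lambda_j$ and $\|z_j\|\le2\lambda_j$.

The diagonal entry is computed as $r_{jj}=-(1+\delta_j)(1+\|z_j\|^2)^{1/2}$, with $\delta_j$ real and $|\delta_j|\lesssim u$. Thus $\widehat R$ is nonsingular. This value is the exact result of applying $P_j$ after multiplying $e_j$ and $z_j$ by $1+\delta_j$. Carried back through $P_{j-1},\ldots,P_1$, the change $\delta_jz_j$ adds to $f_j$ another vector in $\mathcal V_j$ of norm $\lesssim u\lambda_j$. Later reflections leave the finished column unchanged.

Collecting the columns and using (2.5) on the lower block, we obtain

$$\begin{bmatrix}J\\ (I+F)Y\end{bmatrix}=\begin{bmatrix}Q_t\\ Q_b\end{bmatrix}\widehat R,\qquad J=I+\Delta_1+N\Lambda. \tag{A.2}$$

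Here the first factor on the right has orthonormal columns, $\Delta_1=\operatorname{diag}(\delta_j)$, $N$ is strictly upper triangular, $\|N\|\lesssim u$, and $\|F\|\lesssim u\chi$. Since $Y\widehat R^{-1}=(I+F)^{-1}Q_b$, part (b) follows.

The matrix $J$ need not be close to $I$. However, (A.2) and $\Lambda=B^+Y$ give (a) with

$$\begin{aligned}
\Delta_0&=2\Delta_1+\Delta_1^2,\\
E_1&=(I+\Delta_1)N+(\Lambda N^H\Lambda^{-1})(I+\Delta_1),\\
E_2&=F+F^H+F^HF+(NB^+)^H(NB^+).
\end{aligned}$$

The bound on $E_1$ uses the sorting: $N^H$ is lower triangular, so (A.1) gives $|\Lambda N^H\Lambda^{-1}|\le2|N^H|$.

Finally, (A.2) gives $\widehat R=Q_t^HJ+Q_b^H(I+F)Y$. Hence

$$\widehat RY^+=Q_t^H(I+\Delta_1)\Lambda^{-1}B^++Q_t^HNB^++Q_b^H(I+F)YY^+.$$

The last two terms have norm $\lesssim1$. The contraction $Q_t=J\widehat R^{-1}$ is upper triangular, so row $j$ of the first term involves only those $\lambda_i^{-1}$ with $i\le j$. By (A.1), its norm is $\lesssim\chi/\lambda_j$. This proves (c).

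### A.2 The Cholesky form.

The computed matrix $\widehat M$ differs from $I+Y^HY$ by $\lesssim u\lambda_i\lambda_j$ in position $(i,j)$ for $i\ne j$, and by $\lesssim u(1+\lambda_j^2)$ in position $(j,j)$. Moreover, $I+Y^HY\succeq\chi^{-2}(I+\Lambda^2)$. After scaling to unit diagonal, $\widehat M$ therefore has smallest eigenvalue at least $\chi^{-2}/2$.

Cholesky factorization succeeds, with a nonsingular factor, whenever this eigenvalue exceeds a constant multiple of $n^2u$ [8, Theorem 10.7]. That is the case here. The factor satisfies $|\widehat R^H\widehat R-\widehat M|\lesssim u|\widehat R^H||\widehat R|$ [8, Theorem 10.3].

Let $\Delta=\widehat R^H\widehat R-I-Y^HY$ and $\omega_j=\|n_j\|/\lambda_j$. On the diagonal, $|\Delta_{jj}|\lesssim u(1+\lambda_j^2)$. For $i<j$,

$$r_{ii}r_{ij}+n_i^Hn_j=y_i^Hy_j+\Delta_{ij},\qquad|\Delta_{ij}|\lesssim u\big(\lambda_i\lambda_j+\|n_i\|\|n_j\|+|r_{ii}r_{ij}|\big).$$

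Together these give

$$|r_{ii}r_{ij}|\lesssim(1+\omega_i\omega_j)\lambda_i\lambda_j,\qquad|\Delta_{ij}|\lesssim u(1+\omega_i\omega_j)\lambda_i\lambda_j. \tag{A.3}$$

We show by induction that $\omega_j\le2$. Clearly $\omega_1=0$. Suppose that $\omega_i\le2$ for $i<j$, and let primes denote restriction to the first $j-1$ column indices. By (A.3) and the diagonal bound,

$$\Delta'=\Delta_0'+\Lambda'E'\Lambda',\qquad\|\Delta_0'\|,\|E'\|\lesssim u, \tag{A.4}$$

with $\Delta_0'$ real diagonal and $E'$ Hermitian. Since $\sigma_{\min}(B')\ge1/\chi$ and $u\chi^2$ is small,

$$\widehat R'^H\widehat R'=I+\Delta_0'+\Lambda'(B'^HB'+E')\Lambda'\succeq\tfrac12Y'^HY'. \tag{A.5}$$

Hence $\|Y'\widehat R'^{-1}\|\le\sqrt2$ and $\|\Lambda'\widehat R'^{-1}\|\le\sqrt2\chi$.

Regard $n_j$ as a vector of length $j-1$. By (A.3),

$$\widehat R'^Hn_j=Y'^Hy_j+\lambda_j\Lambda'f,\qquad\|f\|\lesssim u(1+\omega_j).$$

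Thus $\omega_j\le\sqrt2(1+\chi\|f\|)$. Since $u\chi$ is small, this implies $\omega_j\le2$. The constants do not accumulate, because the induction hypothesis is the fixed bound 2.

Relations (A.4) and (A.5) now hold for the full matrices. They give (b), and they give (a) with $E_1=0$ and $E_2=(B^+)^HE'B^+$. Part (c) follows from (A.3). This completes the proof of Lemma A.1. ∎

### A.3 Effect of the error in the factor.

We have $T=(I+YY^H)^{-1}Y$, and both $T$ and $TY^H$ are contractions. Since $T\Lambda=TY^H(B^+)^H$,

$$\|Te_l\|\le\min(1,\chi/\lambda_l). \tag{A.6}$$

Let $F_0=T\Delta Y^+$. Because $\Delta_0$ commutes with $\Lambda$, Lemma A.1(a) gives

$$F_0=(I+YY^H)^{-1}B\Delta_0B^++TE_1B^++(TY^H)E_2YY^+,\qquad\|F_0\|\lesssim u\chi^p.$$

Put $\widetilde T=Y\widehat R^{-1}\widehat R^{-H}$. The resolvent identity and $Y^+Y=I$ give $T-\widetilde T=T\Delta(\widehat R^H\widehat R)^{-1}=F_0\widetilde T$. Hence

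$$\widetilde T=(I+F_0)^{-1}T. \tag{A.7}$$

### A.4 The triangular solves.

The backward error bound for substitution [8, Theorem 8.5], applied to each row, gives

$$\widehat V\widehat R=\widehat Y+G_1,\quad|G_1|\lesssim u|\widehat V||\widehat R|,\qquad\widehat T\widehat R^H=\widehat V+G_2,\quad|G_2|\lesssim u|\widehat T||\widehat R^H|.$$

Let $\widehat v_j$ and $\widehat t_j$ be the columns of $\widehat V$ and $\widehat T$.

Column $j$ of the first equation is $\widehat v_jr_{jj}+\widehat Vn_j=\widehat Ye_j+G_1e_j$. By Lemma A.1(b), $\|G_1e_j\|\lesssim u(\|\widehat v_j\||r_{jj}|+\|\widehat V\|\lambda_j)$. It follows that

$$\|\widehat v_j\||r_{jj}|\lesssim(1+\|\widehat V\|)\lambda_j,\qquad\|G_1e_j\|\lesssim u(1+\|\widehat V\|)\lambda_j.$$

As in (2.5), we obtain $\widehat V=(I+F_1)Y\widehat R^{-1}$ with $\|F_1\|\lesssim u\chi(1+\|\widehat V\|)$. Since $\|\widehat V\|\le2(1+\|F_1\|)$ and $u\chi$ is small, $\|\widehat V\|\lesssim1$ and $\|F_1\|\lesssim u\chi$. With $\mu_j=\min(1,\lambda_j/|r_{jj}|)$, we therefore have

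$$\|\widehat v_j\|\lesssim\mu_j,\qquad\rho_j\le\chi\|e_j^T\widehat R\Lambda^{-1}\|\lesssim\chi/\mu_j. \tag{A.8}$$

The second estimate uses $|r_{jl}|\le2\lambda_l$ for $l>j$.

The second solve gives

$$\widehat T=(I+F_1+F_2)\widetilde T,\qquad F_2=G_2\widehat RY^+. \tag{A.9}$$

It remains to bound $\zeta=\|F_2\|$. By (A.6), (A.7), and (A.9),

$$\|\widehat t_l\|\lesssim(1+\zeta)\min(1,\chi/\lambda_l). \tag{A.10}$$

Put $\nu_j=\sum_{l>j}\|\widehat t_l\||r_{jl}|$. Column $j$ of the second solve gives

$$\|\widehat t_j\||r_{jj}|\le\|\widehat v_j\|+\nu_j+\|G_2e_j\|,\qquad\|G_2e_j\|\lesssim u\big(\|\widehat t_j\||r_{jj}|+\nu_j\big).$$

Hence $\|G_2e_j\|\lesssim u(\|\widehat v_j\|+\nu_j)$. Expanding $F_2$ as a sum of rank-one matrices and using (A.8), we get

$$\zeta\le\sum_j\|G_2e_j\|\,\rho_j\lesssim u\chi+u\sum_j\nu_j\rho_j. \tag{A.11}$$

In the Householder form, (A.1), (A.10), and Lemma A.1(b) give $\nu_j\lesssim(1+\zeta)\min(\lambda_j,\chi)$. By Lemma A.1(c),

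$$\nu_j\rho_j\lesssim(1+\zeta)\min(\lambda_j,\chi)\,(1+\chi/\lambda_j)\le2(1+\zeta)\chi.$$

In the Cholesky form, Lemma A.1(b) and (c) give $|r_{jl}|\lesssim\mu_j\lambda_l$. Thus $\nu_j\lesssim(1+\zeta)\chi\mu_j$ by (A.10), and (A.8) gives

$$\nu_j\rho_j\lesssim(1+\zeta)\chi^2.$$

In both cases (A.11) becomes $\zeta\lesssim u\chi^p(1+\zeta)$. Since $u\chi^p$ is small, $\zeta\lesssim u\chi^p$. By (A.7) and (A.9),

$$\widehat T=(I+F_1+F_2)(I+F_0)^{-1}T=(I+E)T,\qquad\|E\|\lesssim u\chi^p.$$

This proves Theorem 4.1. ∎
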